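\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\large\bf Minimax Density Estimation on Arbitrary Polygonal Domains:\\[3pt]
Geometry-Explicit Rates for Bivariate Penalized Spline Smoothing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Penalized likelihood with bivariate splines is designed for irregular domains, but its known convergence rates leave the shape of the domain in an unspecified constant. This paper determines how the risk depends on that shape. Consider any polygon $\Omega$ of unit area and the bounded densities whose logarithm has roughness at most $R$. The minimax squared Hellinger risk is of order
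$\inf_{b>0}\{Rb^4+\int_\Omega(1+nA(x,b))^{-1}dx\}$,
where $A(x,b)$ is the area of the geodesic ball of radius $b$ around $x$. This holds for every sample size $n$, with constants independent of $\Omega$ and $R$, up to an additive term $V/n$, where $V-1$ is the number of reflex vertices. That term cannot be dropped. The penalized spline estimator attains the rate on sufficiently fine triangulations. A companion bound holds on every triangulation, and the main result of Das, Yu, Wang and Wang (2024) follows under weaker conditions.

\medskip
\noindent{\it Key words and phrases:}
Bivariate splines; Complex domain; Density estimation; Geodesic balls; Minimax rates.
\end{quotation}

\section{Introduction}

Spatial events are often recorded in regions that rivers, coasts and lakes divide into pockets and narrow corridors. Observations on opposite sides of a barrier carry little information about each other. The accuracy of a density estimate should therefore depend on the shape of the region as well as on the sample size.

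Let $X_1,\dots,X_n$ be independent observations from a density $f_0=e^{g_0}$ on $\Omega\subset\mathbb R^2$. Roughness penalties for this problem go back to Good and Gaskins (1971). Silverman (1982) and Gu and Qiu (1993) studied penalties on the log-density, and Ferraccioli et al.\ (2021) brought the method to complicated domains by finite elements.

Das et al.\ (2024) use the bivariate penalized splines over triangulations (BPST) of Lai and Wang (2013). Building on Huang and Su (2021), whose theory also covers triangulations, their Corollary~1 gives
\begin{equation}\label{old}
\|\hat g-g_0\|_2^2+\lambda\En(\hat g)=O_p\Big(|\triangle|^{2m+2}+\lambda+\frac1{n\lambda^{1/2}}\wedge\frac1{n|\triangle|^2}\Big)
\end{equation}
and $\|\hat g-g_0\|_\infty=o_p(1)$. Here $\En$ is the second-order penalty, $\lambda$ its weight, $m$ the spline degree and $|\triangle|$ the mesh size. The domain is fixed, $g_0$ is bounded, and the mesh is quasi-uniform. The rate must also be $o(|\triangle|^2)$, which excludes very fine meshes. The bound \eqref{old} reads the same for a square and for a maze.

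Other work addresses parts of this problem. Marteau-Ferey et al.\ (2019) give finite-sample bounds for penalized self-concordant losses. They require $n\lambda$ to be large in terms of a bound on the features, which here is a Sobolev constant of $\Omega$ and is unbounded over polygons. Bertin et al.\ (2025) and Bertin and Klutchnikoff (2026) obtain minimax rates for local polynomial estimation at one point of a fixed domain, including cusps. Their neighborhoods are Euclidean, and their constants depend on the domain. Nakagawa et al.\ (2026) and Pyeon et al.\ (2026) propose further estimators for irregular regions. We know of no earlier matching upper and lower bounds for integrated loss that are uniform over domains.

This article proves such bounds. Theorem~\ref{t2} expresses the minimax risk on each polygon through the areas of its geodesic balls, up to the term $V/n$, and shows that the BPST estimator attains it. No condition is placed on the angles of the polygon, its holes or the width of its corridors, and no lower bound is placed on the density. Theorem~\ref{t1} gives a geometry-explicit oracle inequality for every triangulation. Corollary~\ref{c1} recovers \eqref{old} under a weaker condition that allows arbitrarily fine meshes.

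The proofs use piecewise affine approximation in the manner of Birman and Solomyak (1967). Likelihood ratios are controlled by the method of mixtures (Robbins, 1970; see Chowdhury et al., 2023, for exponential families), with the Gaussian shift of Kakade and Ng (2005). The passage from likelihood to Hellinger risk is in the spirit of Barron and Cover (1991) and Zhang (2006). Two further steps are needed. The first is a decomposition of the polygon that serves both the upper and the lower bound. The second treats corridors so thin that their observations are isolated. Comparing the estimator with $g_0$ loses a logarithm there, so we compare it with $g_0$ plus spikes placed at those observations.

Section~2 defines the estimator and the geometric quantities. Section~3 states the results, and Section~4 discusses their limits. All proofs are in the Appendix.

\section{Density Estimation over a Triangulated Polygon}

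\subsection{Penalized likelihood density estimator}

A \emph{polygon} is a bounded connected open set whose boundary consists of finitely many disjoint simple closed polygonal curves. We write $|D|$ for the area of a set $D$ and choose units so that $|\Omega|=1$.

Let $\triangle$ be a triangulation of $\Omega$ with longest edge $|\triangle|$. It is $\beta$-quasi-uniform if every triangle has inradius at least $|\triangle|/\beta$. For $r\ge1$ and $m\ge2$, let $\Sp=\Sp^r_m(\triangle)$ be the space of $C^r$ functions that are polynomials of degree at most $m$ on each triangle. For $g$ in the Sobolev space $W_2^2(\Omega)$, put
\[
\Lp(g)=-\frac1n\sum_{i=1}^ng(X_i)+\int_\Omega e^g+\lambda\En(g),\qquad
\En(g)=\int_\Omega|\nabla^2g|^2,
\]
where $|\nabla^2g|$ is the Frobenius norm of the Hessian. The BPST estimator is $\hat f=e^{\hat g}$, where $\hat g$ minimizes $\Lp$ over $\Sp$.

For $\lambda>0$ the minimizer exists and is unique, because $\Lp$ is strictly convex and tends to infinity along every ray from the origin. Indeed, the penalty grows along non-affine directions, and the integral grows along affine directions that are positive somewhere. Any other nonzero affine function is negative at every $X_i\in\Omega$. Varying $\hat g$ by constants gives $\int\hat f=1$.

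\subsection{Geometry of the domain}

Let $P$ be the perimeter of $\Omega$. Let $V$ be one plus the number of reflex vertices, that is, vertices with interior angle greater than $\pi$. Let $A(x,b)$ be the area of the set of points that can be reached from $x$ by a path in $\Omega$ of length less than $b$. Define
\begin{equation}\label{rate}
\Psi_n(b)=\int_\Omega\frac{dx}{1+nA(x,b)},\qquad
\varepsilon_n^2=\varepsilon_n^2(\Omega,R)=\inf_{b>0}\{Rb^4+\Psi_n(b)\}.
\end{equation}
For uniformly distributed data, $nA(x,b)$ is the expected number of observations within travel distance $b$ of $x$. Lemma~\ref{geom} shows that, with an absolute constant $C$,
\begin{equation}\label{weyl}
n\Psi_n(b)\le\int_\Omega\frac{dx}{A(x,b)}\le C\Big(V+\frac Pb+\frac1{b^2}\Big).
\end{equation}

\section{Theoretical Results}

Write $H^2(f,f')=\int_\Omega(\sqrt f-\sqrt{f'})^2$ and $\KL(f,f')=\int_\Omega f\log(f/f')$. For a convex set $K$, put $\kappa_K=\operatorname{diam}(K)^4/|K|$. Fix $M\ge2$. For $R>0$, let
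\[
\mathcal F(\Omega,R)=\Big\{f=e^g:\ g\in W_2^2(\Omega),\ \En(g)\le R,\ f\le M,\ \int_\Omega f=1\Big\}.
\]

\begin{assump}\label{a1}
The observations are independent, with a common density $f_0$ on a polygon $\Omega$ of unit area.
\end{assump}

\begin{assump}\label{a2}
The triangulation is $\beta$-quasi-uniform, and $m\ge3r+2$.
\end{assump}

\begin{assump}\label{a3}
The polygon and $f_0$ do not vary with $n$, and $g_0=\log f_0\in W_\infty^{m+1}(\Omega)$.
\end{assump}

Assumption~\ref{a1} is in force throughout. Assumption~\ref{a2} gives the spline space its approximation power. Assumption~\ref{a3} is used only for the comparison with \eqref{old}.

\subsection{Convergence rates of the estimator}

The first theorem holds for every mesh, every penalty and every true density.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, let $\triangle$ be any triangulation, $n\ge1$ and $\lambda>0$. Put
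\[
d=\Big\{V+\int_\Omega\frac{dx}{A(x,\lambda^{1/4})}\Big\}\wedge\sum_{T\in\triangle}\log\Big(e+\frac{\kappa_T}{n\lambda}\Big).
\]
Then, with $C$ depending only on $m$ and $M$,
\[
\E\{H^2(\hat f,f_0)+\lambda\En(\hat g)\}\le C\Big[\inf_g\{\KL(f_0,e^g)+\lambda\En(g)\}+\frac dn\Big].
\]
The infimum is over all $g\in\Sp$ with $\int e^g=1$ and $e^g\le M$.
\end{theorem}

The two entries of $d$ are finite-sample counterparts of $\lambda^{-1/2}$ and $|\triangle|^{-2}$ in \eqref{old}. The first overstates the cost of regions where $nA(x,\lambda^{1/4})<1$. Our main theorem removes this excess and shows that the resulting rate is optimal on each polygon.

\begin{theorem}\label{t2}
There are an absolute constant $c>0$ and a constant $C$ depending only on $M$ such that the following statements hold for every polygon $\Omega$ of unit area, every $n\ge1$ and every $R>0$.

\smallskip\noindent{\rm(i)} For each $\lambda>0$ there is $h_0=h_0(\Omega,n,\lambda,R,M,\beta,m)>0$ such that, under Assumption~\ref{a2} with $|\triangle|\le h_0$, every $f_0\in\mathcal F(\Omega,R)$ satisfies
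\[
\E\{H^2(\hat f,f_0)+\lambda\En(\hat g)\}\le C\{\lambda\En(g_0)+\Psi_n(\lambda^{1/4})+V/n\}.
\]
For $\lambda=\varepsilon_n^2/R$, the right side is at most $C(2\varepsilon_n^2+V/n)$.

\smallskip\noindent{\rm(ii)} Every estimator $\tilde f$ satisfies
\[
\sup_{f_0\in\mathcal F(\Omega,R)}\E H^2(\tilde f,f_0)\ge c\,\varepsilon_n^2-V/n.
\]

\noindent{\rm(iii)} The term $V/n$ is needed. For $1\le k\le n$ there are a polygon with $V=8k+3$ and a value of $R$ for which $\varepsilon_n^2\le2/n$, while the minimax risk is at least $cV/n$.
\end{theorem}

Thus the minimax risk plus $V/n$ is of the same order as $\varepsilon_n^2+V/n$, uniformly in $(\Omega,n,R)$. The Hellinger loss also controls a truncated version of the loss in \eqref{old}, since $\int\{(\hat g-g_0)^2\wedge1\}f_0\le7H^2(\hat f,f_0)$. In the setting of Das et al.\ (2024), the truncation can be removed.

\begin{corollary}\label{c1}
Under Assumptions~\ref{a1}--\ref{a3}, with $\beta$ and $m$ fixed, let $\lambda\ge0$ and put
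\[
b_n=|\triangle|\vee\lambda^{1/4},\qquad \delta_n^2=|\triangle|^{2m+2}+\lambda+(nb_n^2)^{-1}.
\]
If $b_n\to0$ and $nb_n^4\to\infty$, then $\hat g$ exists with probability tending to one, and
\[
\|\hat g-g_0\|_2^2+\lambda\En(\hat g)=O_p(\delta_n^2),\qquad
\|\hat g-g_0\|_\infty=O_p(\delta_n/b_n)=o_p(1).
\]
\end{corollary}

The rate $\delta_n^2$ is that of \eqref{old}. The earlier conditions $\lambda/|\triangle|^2\to0$ and $n|\triangle|^2b_n^2\to\infty$ are replaced by the single weaker condition $nb_n^4\to\infty$.

Three cases illustrate Theorem~\ref{t2}. In each we take $R=1$.

\medskip\noindent\textbf{Case 1: a moderately complex boundary.}
Since $A(x,b)\le\pi b^2$, we always have $\varepsilon_n^2\gtrsim n^{-2/3}$. By \eqref{weyl},
\[
\varepsilon_n^2\lesssim n^{-2/3}+(P/n)^{4/5}+V/n.
\]
The usual rate $n^{-2/3}$ therefore holds uniformly over all polygons with $P\le n^{1/6}$ and $V\le n^{1/3}$, however small their angles and passages are.

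\medskip\noindent\textbf{Case 2: a long strip.}
On an $L\times L^{-1}$ rectangle with $L\ge1$, we have $A(x,b)\asymp b(b\wedge L^{-1})$ for $b\le1$. Hence $\varepsilon_n^2\asymp n^{-2/3}+\{1\wedge(L/n)^{4/5}\}$. Together with Theorem~\ref{t2}(iii), this shows that both thresholds in Case~1 are sharp in order.

\medskip\noindent\textbf{Case 3: a square with a corridor.}
Attach to a square a straight corridor of length $L\ge1$ and width $w\le1/(2L)$. The same calculation gives $\varepsilon_n^2\asymp n^{-2/3}+\{wL\wedge(L/n)^{4/5}\}$. A very thin corridor costs only its area. Theorem~\ref{t2} captures this regime, whereas the geometric bound in Theorem~\ref{t1} does not.

\section{Conclusions and discussions}

Up to the term $V/n$, the difficulty of estimating a density on a polygon is determined by the areas of geodesic balls. The BPST estimator attains the resulting rate with a single penalty parameter.

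Several limits remain. The optimal $\lambda$ depends on $R$, and we have not analyzed cross-validation or numerical quadrature. The threshold $h_0$ in Theorem~\ref{t2} comes from compactness and is not explicit; for a prescribed mesh one has Theorem~\ref{t1}. Finally, when $V/n$ is comparable to $\varepsilon_n^2$ or larger, the two bounds need not match on an individual polygon. Theorem~\ref{t2}(iii) shows that \eqref{rate} alone cannot describe that range.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37.
\item Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.
\item Bertin, K., Klutchnikoff, N., and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. \emph{Bernoulli}, 31.
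\item Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73.
\item Chazelle, B. and Dobkin, D. P. (1985). Optimal convex decompositions. In \emph{Computational Geometry}. North-Holland.
\item Chowdhury, S. R., Saux, P., Maillard, O.-A., and Gopalan, A. (2023). Bregman deviations of generic exponential families. arXiv:2201.07306.
\item Das, K., Yu, S., Wang, G., and Wang, L. (2024). Nonparametric density estimation for data scattered on irregular spatial domains: a likelihood-based approach using bivariate penalized spline smoothing. arXiv:2408.16963.
\item Ferraccioli, F., Arnone, E., Finos, L., Ramsay, J. O., and Sangalli, L. M. (2021). Nonparametric density estimation over complicated domains. \emph{J. R. Stat. Soc. B}, 83.
\item Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. \emph{Biometrika}, 58.
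\item Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. \emph{Ann. Statist.}, 21.
\item Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. \emph{Ann. Statist.}, 49.
\item Kakade, S. M. and Ng, A. Y. (2005). Online bounds for Bayesian algorithms. \emph{Adv. Neural Inf. Process. Syst.}, 17.
\item Lai, M.-J. and Schumaker, L. L. (2007). \emph{Spline Functions on Triangulations}. Cambridge University Press.
\item Lai, M.-J. and Wang, L. (2013). Bivariate penalized splines for regression. \emph{Statist. Sinica}, 23.
\item Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. arXiv:1902.03046.
\item Nakagawa, T., Takanashi, K., McAlinn, K., and Kanamori, T. (2026). Fast boundary-aware spatial intensity estimation on complex domains. arXiv:2607.22366.
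\item Pyeon, S., Lim, S., and Jeong, S. (2026). Bayesian triangulation splines: spatial adaptation on irregular domains. arXiv:2606.12296.
\item Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41.
\item Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. \emph{Ann. Statist.}, 10.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34.
\end{list}}

\appendix
\section{Appendix}

Constants $c,C$ may change from line to line. A \emph{cell} is a compact convex set with nonempty interior, and $B(x,t)$ is a Euclidean disc. We write $\En_K(g)=\int_K|\nabla^2g|^2$ and $\rho_K(g)=\{\kappa_K\En_K(g)\}^{1/2}$.

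\subsection{Technical lemmas}

\begin{lemma}\label{approx}
Suppose Assumption~\ref{a2} holds.

\noindent{\rm(a)} {\rm(Lai and Schumaker, 2007, Theorem 10.10.)} For $g\in W_\infty^{m+1}(\Omega)$ there is $s\in\Sp$ with
$\|\nabla^j(g-s)\|_\infty\le C(\Omega,\beta,m)|\triangle|^{m+1-j}\|\nabla^{m+1}g\|_\infty$ for $0\le j\le m$.

\noindent{\rm(b)} Given $R',\eta>0$, there is $h_0>0$ with the following property. If $|\triangle|\le h_0$, then every $g\in W_2^2(\Omega)$ with $\En(g)\le R'$ admits $s\in\Sp$ with $\|s-g\|_\infty\le\eta$ and $\En(s)\le\En(g)+\eta$.
\end{lemma}

\begin{proof}[Proof of (b)]
Since $\Sp$ contains the affine functions, we may assume that $g$ is orthogonal to them in $L_2(\Omega)$. As $\Omega$ is a Lipschitz domain, the set of such $g$ is bounded in $W_2^2(\Omega)$ and precompact in $C(\bar\Omega)$. Divide it into finitely many subsets on which $\En$ varies by at most $\eta/2$, and choose a finite $\eta/2$-net inside each. Functions smooth up to the boundary are dense in $W_2^2(\Omega)$. So by (a), the $W_2^2$ distance from each net point to $\Sp$ tends to zero with $|\triangle|$. This distance also controls the supremum norm, which proves (b).
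\end{proof}

The constants in the next two lemmas are absolute. For $x$ interior to a cell $K$, let
$\gamma_K(x)=\max\{t\le1:x-t(K-x)\subset K\}$.

\begin{lemma}\label{cell}
Let $I_K$ be the $L_2(K)$ projection onto the affine functions, $g\in W_2^2(K)$ and $w=g-I_Kg$.

\noindent{\rm(a)} $\sup_K|w|\le C\rho_K(g)$, and $|w(x)-w(y)|\le C\rho_K(g)\sqrt t$ whenever $x,y\in K$ and $x-y\in t(K-K)$.

\noindent{\rm(b)} $\int_K\gamma_K^{-1/3}\le C|K|$, and for interior $x$,
\[
e^{g(x)}\le C\gamma_K(x)^{-2}\{1+\rho_K(g)\}^4\,\frac1{|K|}\int_Ke^g .
\]
\end{lemma}

\begin{proof}
By John's theorem, $K=F(K_0)$ for an affine map $F$ and a cell $K_0$ with $B(0,1)\subset K_0\subset\bar B(0,2)$. Then $\|\nabla F\|\le\operatorname{diam}K$ and $|\det\nabla F|\ge|K|/(4\pi)$, so $\En_{K_0}(g\circ F)\le C\rho_K(g)^2$. The sets $K_0$ are uniformly Lipschitz. The Poincar\'e inequality and the embedding $W_2^2\subset C^{1/2}$ hold on them with uniform constants, which gives (a).

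Since $-K_0\subset2K_0$, every $x\in(1-3t)K_0$ with $0<t\le1/3$ satisfies $(1+t)x-tK_0\subset K_0$. By affine invariance, $|\{\gamma_K<t\}|\le6t|K|$. This bounds the integral in (b).

Finally, take $t=\{1+\rho_K(g)\}^{-2}$ and the Macbeath region $U=x+t\{(K-x)\cap(x-K)\}\subset K$. It is symmetric about $x$, and $|U|\ge t^2\gamma_K(x)^2|K|$. By (a), $|w-w(x)|\le C$ on $U$. The mean of $g$ over $U$ is therefore at least $g(x)-C$, and Jensen's inequality finishes the proof.
\end{proof}

We next decompose the polygon at scale $b$. Mark all reflex vertices and one other vertex, so that $V$ vertices are marked. Take a grid of closed squares $Q$ of side $b$, with no vertex on a grid line. Let $Q^3$ and $Q^5$ be the open concentric squares of sides $3b$ and $5b$.

A \emph{patch} is a pair $(Q,D)$, where $D$ is a connected component of $\Omega\cap Q^5$ with $|D\cap Q|>0$. It is \emph{clean} if $\bar D\cap Q^5$ contains no marked vertex. Up to null sets, the sets $D\cap Q$ partition $\Omega$. Each point lies in $D$ for at most $25$ patches. For $\eta\ge0$, put
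\[
\Sigma_\eta=\sum_{(Q,D)\text{ clean}}\frac{|D|}{\eta+|D|}.
\]

\begin{lemma}\label{geom}
{\rm(a)} For a clean patch, $D$ is convex, $\bar D$ meets $\partial Q^5$, and $|D\cap Q^3|\ge|D|/9$.

\noindent{\rm(b)} Up to null sets, $\Omega$ has a partition $\Kc_b$ into cells of diameter at most $\sqrt2b$. It consists of the cells $\bar D\cap Q$ of the clean patches and at most $50V$ others.

\noindent{\rm(c)} $\displaystyle\frac{\Sigma_\eta}{81}\le\int_\Omega\frac{dx}{\eta+A(x,b)}\le2\Sigma_\eta+100V$, and $\Sigma_0\le b^{-2}+25P/b$.
\end{lemma}

\begin{proof}
Let $j(Q,D)$ be the number of marked vertices in $\bar D\cap Q^5$. Near each of its boundary points, $\Omega$ is a single sector. Such a point therefore lies in $\bar D\cap Q^5$ for at most $25$ patches, and $\sum j(Q,D)\le25V$.

Every reflex corner of $D$ is a marked vertex in $Q^5$. We use the classical convex decomposition (see Chazelle and Dobkin, 1985): cut along the bisector of each remaining reflex corner until the boundary or an earlier cut is reached. A cut adds at most one piece and creates no reflex corner. Hence $D$ splits into at most $1+j(Q,D)$ convex pieces. Intersecting them with $Q$ proves (b) and the convexity in (a).

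If $\bar D$ missed $\partial Q^5$, then $D=\Omega$ by connectedness, and the patch would not be clean. For convex $D$, the homothety of ratio $1/3$ about a point of $D\cap Q$ maps $D$ into $D\cap Q^3$. This proves (a).

For $x\in D\cap Q^3$ we have $A(x,b)\le|D|$, and each point belongs to at most nine of the sets $D\cap Q^3$. With (a), this gives the lower bound in (c). For $x$ interior to $K\in\Kc_b$, the homothety of ratio $1/\sqrt2$ about $x$ gives $A(x,b)\ge|K|/2$. Thus $K$ contributes at most $2|K|/(\eta+|K|)$ to the integral, which gives the upper bound.

At most $b^{-2}$ clean patches have $Q^3\subset D$. For any other clean patch, $\partial D$ contains an arc inside $Q^5$ joining $Q^3$ to $\partial Q^5$. This arc lies in $\partial\Omega$ and has length at least $b$. There are at most $25P/b$ such patches.
\end{proof}

\subsection{Lemmas controlling the likelihood}

Fix $g^*\in W_2^2(\Omega)$ such that $f^*=e^{g^*}\le M$ is a density. Let $\E_*$ denote expectation under sampling from $f^*$. Put $\tau=n\lambda$, $d\mu=nf^*dx$ and $\mu_K=\mu(K)$. Define
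\[
\ell_K(u)=\sum_{X_i\in K}u(X_i)-\int_K(e^u-1)\,d\mu .
\]
For $g\in\Sp$, write $v=(g-g^*)/2$ and
\[
\Hc_K=\int_K(e^v-1)^2d\mu,\qquad \Gamma_K=\Hc_K+\tau\En_K(g)+\tau\En_K(g^*).
\]
We omit the subscript when $K=\Omega$. Then $\Hc=nH^2(e^g,f^*)$, $\tau\En_K(v)\le\Gamma_K/2$, and $n\int_Ke^g\le2\Hc_K+2\mu_K$. The identity $2\ell(v)-\ell(2v)=\Hc$ gives
\begin{equation}\label{basic}
\Gamma=2\tau\En(g^*)+2\ell(v)+n\{\Lp(g)-\Lp(g^*)\}.
\end{equation}
For any fixed bounded $u$, with $z=\int e^uf^*$,
\begin{equation}\label{mgf}
\E_*e^{\ell(u)}=(ze^{1-z})^n\le1.
\end{equation}
We also use the Donsker--Varadhan inequality for probability measures $q$ and $\pi$:
\begin{equation}\label{dv}
\int F\,dq\le\log\int e^Fd\pi+\KL(q,\pi).
\end{equation}
Throughout, we discard the null event that an observation lies on the boundary of a cell of the partition in use.

In the next two lemmas, a cell $K\subset\bar\Omega$ and a degree $j\ge1$ are fixed. Put $\sigma=2+\rho_K(g^*)$, $\nu=\mu|_K/\mu_K$ and $\|p\|_\nu=\nu(p^2)^{1/2}$. Define the norm
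\[
\|p\|_K=\inf\Big\{t>0:\int_K\{\cosh(p/t)-1\}\,d\mu\le1\Big\}.
\]
We write $x\preceq y$ if $x\le\sigma^Cy$, with $C$ depending only on $j$. Since $\sigma\ge2$, this notation absorbs constant factors.

\begin{lemma}\label{local}
There is a function $J\ge1$ on the interior of $K$, with $\nu(J^{1/6})\preceq1$, such that the following hold for all polynomials $p$ of degree at most $j$, all affine $a$ and all interior $x$:
\begin{align}
\|p\|_K&\preceq(1+\sqrt{\mu_K})\|p\|_\nu+\sup\nolimits_K|p-a|,\label{l1}\\
\|p\|_\nu^2\wedge1&\preceq\nu(p^2\wedge1),\label{l2}\\
\|a\|_\nu&\preceq J(x)\{\nu(a_+)+a(x)_-\}.\label{l3}
\end{align}
\end{lemma}

\begin{proof}
Let $a^*=I_Kg^*$, $s=\max_Ka^*-a^*$ and $K_1=\{x\in K:s(x)\le1\}$. Choose affine coordinates $z$ in which $B(0,1)\subset K_1\subset\bar B(0,2)$. Then $|\nabla a^*|\le1/2$. Contracting towards a maximizer of $a^*$ shows that $|z|\le4s(z)+2$ on $K$.

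Let $\varphi$ be the density of $\nu$ in these coordinates. Since $K-K\supset B(0,2)$, Lemma~\ref{cell}(a) gives, with $L=C\sigma\ge4$,
\[
\varphi(z)\le\varphi(0)e^{(L-|z|)/4},\qquad
\varphi(z)\le C\varphi(z')\quad\text{if }z,z'\in K,\ |z-z'|\le\sigma^{-2}.
\]
A maximizer $z^0$ of $\varphi$ thus has $|z^0|\le L$, and $\varphi(z)\le\varphi(z^0)e^{1-|z|/L}$. Integration gives $1\preceq\varphi(z^0)$. For $t=\sigma^{-2}/(1+L)$, the disc $B_1=(1-t)z^0+tB(0,1)$ lies in $K$, and $\varphi\ge c\varphi(z^0)$ on it. Hence $\varphi(z^0)\preceq1$. We have shown that
\[
\varphi(z)\preceq e^{-|z|/L}\ \text{ on }K,\qquad 1\preceq\varphi\ \text{ on }B_1 .
\]

Rescaling $B_1$ to the unit disc and using the equivalence of norms on polynomials gives $|p(z)|\preceq(1+|z|)^{\deg p}\|p\|_\nu$. Therefore $\nu(p^4)\preceq\|p\|_\nu^4$, and the Paley--Zygmund inequality gives \eqref{l2}.

Let $\omega=\sup_K|p-a|$. The same polynomial bound, applied to $a$, gives $|p(z)|\preceq(1+|z|)(\|p\|_\nu+\omega)$. Also $\nu(e^{(1+|z|)/(2L)})\preceq1$. By Jensen's inequality, $\nu(e^{2|p|/u})\le2$ once $u\ge\sigma^C(\|p\|_\nu+\omega)$. For such $u$, the inequality $\cosh y-1\le y^2e^{|y|}$ and Cauchy--Schwarz give
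\[
\int_K\{\cosh(p/u)-1\}\,d\mu\preceq\mu_K\|p\|_\nu^2/u^2 .
\]
This proves \eqref{l1}.

Finally, put $\zeta(z)=\sigma^{-2}\wedge\operatorname{dist}(z,\partial K)$ and
\[
J(z)=1+\frac{1+|z|}{\varphi(z)\zeta(z)^3}.
\]
Write $\Theta=\nu(a_+)+a(z)_-$. Integration over $B(z,\zeta(z))$ gives
\[
c\,\varphi(z)\zeta(z)^3|\nabla a|\le\nu\{(a-a(z))_+\}\le\Theta .
\]
Moreover, $\|a-a(z)\|_\nu\preceq(1+|z|)|\nabla a|$ and $|a(z)|\le\Theta+\|a-a(z)\|_\nu$. These inequalities prove \eqref{l3}.

By convexity, the part of $K\cap B(0,u)$ within distance $\eta$ of $\partial K$ has area at most $2\pi u\eta$. Hence $\int_{K\cap B(0,u)}\zeta^{-1/2}\le C\sigma u^2$ for $u\ge1$. Summing over annuli gives
\[
\nu(J^{1/6})\le1+\int_K(1+|z|)^{1/6}\varphi^{5/6}\zeta^{-1/2}\preceq1.\qedhere
\]
\end{proof}

We consider a finite family $\Kc$ of cells with disjoint interiors, in one of two settings. In each, we write $v=p+w$ on $K$, where $p$ has degree at most $j$.
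\begin{itemize}
\item[(A)] $\Kc=\triangle$ and $g^*\in\Sp$. Here $j=m$, $p=v$ and $w=0$. The value $\lambda=0$ is allowed.
\item[(B)] Every cell has diameter at most $\sqrt2\lambda^{1/4}$ and $n|K|\ge1$. Here $j=1$, $p=I_Kv$ and $w=v-p$. Note that $\kappa_K\le4\tau$ and $\mu_K\kappa_K\le4M\tau$.
\end{itemize}
Put
\[
B_K=\sigma+\rho_K(v)+\Hc_K+\mu_K\sup\nolimits_Kw^2,\qquad
Y_K=1+\mu_K^{-1}\sum_{X_i\in K}J(X_i)^{1/6}.
\]

\begin{lemma}\label{tame}
On each cell there is $\tilde v=\tilde p+\tilde w$, with $\deg\tilde p\le j$ and $\tilde w\in\{0,w\}$, such that $\ell_K(v)\le\ell_K(\tilde v)+1$ and $\|\tilde p\|_K\le(B_KY_K)^C$.
\end{lemma}

\begin{proof}
Let $a=I_Kv$. Both $|v-a|$ and $|p-a|$ are at most $C\rho_K(v)$ on $K$. Since $p^2\wedge1\le6(e^v-1)^2+2w^2$, inequality \eqref{l2} gives
\[
\mu_K(\|p\|_\nu^2\wedge1)\le B_K^C.
\]
If $\|p\|_\nu\le1$, take $\tilde v=v$ and use \eqref{l1}. Otherwise $\mu_K\le B_K^C$, and there are three cases.

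If $\ell_K(v)\le0$, take $\tilde v=0$.

If $K$ contains no observation, take the constant $\tilde v=-\log(1+\mu_K)$. Then $\ell_K(v)\le\mu_K\le\ell_K(\tilde v)+1$, and \eqref{l1} bounds the norm.

In the remaining case, $\sum_{X_i\in K}v(X_i)>-\mu_K$, so some $X_i\in K$ has $v(X_i)\ge-\mu_K$. For this point,
\[
a(X_i)_-\le\mu_K+C\rho_K(v),\qquad J(X_i)\le(\mu_KY_K)^6.
\]
Also $\nu(a_+)\le C\rho_K(v)+(\Hc_K/\mu_K)^{1/2}$ and $1/\mu_K\le Y_K$. Thus \eqref{l3} gives $\|a\|_\nu\le(B_KY_K)^C$. Take $\tilde v=v$ and use \eqref{l1} again.
\end{proof}

\begin{lemma}\label{mix}
In each setting there is a random variable $Z\ge0$ with $\E_*e^Z\le3$ such that, simultaneously for all $g\in\Sp$,
\begin{align}
\text{\rm(A)}\qquad&2\ell(v)\le CZ+C\sum_{T\in\triangle}\log\{2+\rho_T(g^*)+\rho_T(v)+\Hc_T\},\label{mixA}\\
\text{\rm(B)}\qquad&2\sum_{K\in\Kc}\ell_K(v)\le\Gamma/2+C(Z+\#\Kc).\label{mixB}
\end{align}
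The constant depends only on $m$ in {\rm(A)} and only on $M$ in {\rm(B)}.
\end{lemma}

\begin{proof}
We define a prior $\pi$ on pairs $(p,w)$, independently across cells. Let $k$ be the dimension of the polynomials of degree at most $j$. Normalize Lebesgue measure on this space so that the unit ball of $\|\cdot\|_K$ has volume one. Give $p$ the density $(1+\|p\|_K)^{-k-1}$, whose integral is $\int_0^\infty kt^{k-1}(1+t)^{-k-1}dt=1$.

In (A), put $G=0$. In (B), let $G$ be an independent standard Gaussian element of the finite-dimensional Hilbert space $\{u-I_Ku:u\in\Sp+\mathbb Rg^*\}$ on $K$, with squared norm $\tau\En_K$. By Lemma~\ref{cell}(a), $\operatorname{Var}G(x)\le C\kappa_K/\tau\le C$. The prior for $w$ is the law of $G$. By \eqref{mgf},
\[
\mathcal M=\int\exp\Big\{\sum_K\ell_K(p+w)\Big\}d\pi\quad\text{satisfies}\quad\E_*\mathcal M\le1.
\]

Now fix the sample and $g$, and take $\tilde v$ from Lemma~\ref{tame}. Let $U$ be uniform on the unit ball of $\|\cdot\|_K$ and independent of $G$. Let $q$ be the product over cells of the laws of $(\tilde p/2+U/4,\ \tilde w/2+G)$. Then
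\[
\KL(q,\pi)\le\sum_K\{k\log4+(k+1)\log(2+\|\tilde p\|_K)+\tau\En_K(\tilde w)/8\}.
\]
By concavity,
\[
\ell_K(\tilde v/2+U/4+G)\ge\tfrac12\ell_K(\tilde v)+\tfrac14\ell_K(U)+\tfrac14\ell_K(4G).
\]
By the symmetry of $U$, the mean of $\ell_K(U)$ equals that of $-\int_K(\cosh U-1)d\mu$, and so is at least $-1$. The mean of $\ell_K(4G)$ is zero in (A). In (B) it equals
\[
-\int_K(e^{8\operatorname{Var}G}-1)\,d\mu\ge-C\mu_K\kappa_K/\tau\ge-C.
\]
Thus \eqref{dv} and Lemma~\ref{tame} give
\begin{equation}\label{pb}
\sum_K\ell_K(v)\le2\log\mathcal M+C\sum_K\log(B_KY_K)+\frac\tau4\sum_K\En_K(w).
\end{equation}

Expand the product $\prod_KY_K$. An observation lies in at most one cell, so each nonzero term involves distinct observations. By independence,
\[
\E_*\prod_KY_K\le\prod_K\{1+\nu(J^{1/6})\}=:y,\qquad \log y\le C\sum_K\log B_K .
\]
Set $Z=\log(1+\mathcal M+y^{-1}\prod_KY_K)$, which does not depend on $g$. Then \eqref{pb} gives \eqref{mixA}.

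In (B) we have $B_K\le C(1+\Gamma_K)$, so $C\log B_K\le\Gamma_K/8+C'$. The last term of \eqref{pb} is at most $\Gamma/8$. This gives \eqref{mixB}.
\end{proof}

The next lemma shows that a cell of very small area costs only a constant, whatever its shape.

\begin{lemma}\label{light}
Let $\Kc$ be a finite family of cells in $\bar\Omega$ with disjoint interiors, diameters at most $\sqrt2\lambda^{1/4}$, and $n|K|<1$. There is $Z'\ge0$ with $\E_*e^{Z'}\le2$ such that, for all $g\in\Sp$,
\[
2\sum_{K\in\Kc}\ell_K(v)\le\Gamma/8+C(Z'+\#\Kc),
\]
where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
Let $\alpha=n|K|<1$ and $y=1+\Gamma_K$, and let $k$ be the number of observations in $K$. We have $\rho_K(g)^2\le4y/\alpha$ and $n\int_Ke^g\le Cy$. By Lemma~\ref{cell}(b),
\[
e^{g(x)}\le C\gamma_K(x)^{-2}(y/\alpha)^3.
\]
Since $y^k\le k!\,24^ke^{y/24}$, it follows that
\[
2\ell_K(v)\le2\mu_K+\sum_{X_i\in K}(g-g^*)(X_i)\le2M+y/8+6\log Y_K',
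\]
where
\[
Y_K'=\sqrt{k!}\prod_{X_i\in K}u_K(X_i),\qquad u_K=C\alpha^{-1/2}\gamma_K^{-1/3}(f^*)^{-1/6}.
\]
Lemma~\ref{cell}(b) also gives $\int_Ku_K\,d\mu\le C\alpha^{1/2}\le C$.

The probability that the cells have prescribed counts $k_K$ is at most $\prod_K\mu_K^{k_K}/k_K!$. Conditioning on the counts gives
\[
\E_*\prod_KY_K'\le\prod_K\sum_{k\ge0}\frac{C^k}{\sqrt{k!}}=C_1^{\#\Kc}.
\]
Take $Z'=\log(1+C_1^{-\#\Kc}\prod_KY_K')$.
\end{proof}

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $g^*$ be any spline admitted in the infimum, and let $g\in\Sp$ satisfy $\Lp(g)\le\Lp(g^*)$. Put $b=\lambda^{1/4}$. Apply \eqref{mixB} to the cells of $\Kc_b$ with $n|K|\ge1$, and Lemma~\ref{light} to the others. By \eqref{basic} and Lemma~\ref{geom},
\begin{equation}\label{pathB}
\Gamma\le C\Big\{\tau\En(g^*)+Z+Z'+V+\int_\Omega\frac{dx}{A(x,b)}\Big\}.
\end{equation}
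In \eqref{mixA}, the argument of the logarithm is at most $C(1+\kappa_T/\tau)(1+\Gamma_T)$. Using $C\log(1+\Gamma_T)\le\Gamma_T/2+C'$ in \eqref{basic} gives, with the variable $Z$ of setting (A),
\[
\Gamma\le C\Big\{\tau\En(g^*)+Z+\sum_{T\in\triangle}\log(e+\kappa_T/\tau)\Big\}.
\]

Both inequalities hold for Lebesgue-almost every sample. Under sampling from $f_0$, inequality \eqref{dv} gives
\begin{equation}\label{change}
\E Z\vee\E Z'\le n\KL(f_0,f^*)+\log3.
\end{equation}
Take $g=\hat g$ and use $H^2(\hat f,f_0)\le2H^2(\hat f,f^*)+2\KL(f_0,f^*)$. Since $d\ge1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(i)]
Take $g^*=g_0$, $g=\hat g$ and $b=\lambda^{1/4}$, so that $\tau=nb^4$. Call a clean patch, and its cell, \emph{thin} if $n|D|<1$. By Lemma~\ref{geom} with $\eta=1/n$,
\begin{equation}\label{count}
\#\{\text{cells that are not thin}\}+\sum_{\text{thin}}n|D|\le50V+2\Sigma_{1/n}\le C\{V+n\Psi_n(b)\}.
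\end{equation}
Lemmas~\ref{mix} and \ref{light} give
\begin{equation}\label{thick}
2\sum_{K\text{ not thin}}\ell_K(v)\le\tfrac58\Gamma+C\{Z+Z'+V+n\Psi_n(b)\}.
\end{equation}

\emph{Step 1: a competitor with spikes.}
Let $I$ index the observations in thin cells. For $i\in I$, let $(Q_i,D_i)$ be the corresponding patch, and put $a_i(t)=|D_i\cap B(X_i,t)|$. By convexity, $a_i(t)/t^2$ is nonincreasing. Hence $t^4/a_i(t)$ increases continuously and strictly from zero. At $t=b$ it exceeds $\tau$, because $n|D_i|<1$. There is thus a unique $t_i<b$ with
\[
t_i^4=\tau a_i(t_i).
\]
Put $q_i(x)=t_i^2+|x-X_i|^2$. Summing over dyadic annuli and using $a_i(2t)\le4a_i(t)$ gives
\begin{equation}\label{dyadic}
\int_{D_i}q_i^{-2}\le Ca_i(t_i)/t_i^4=C/\tau .
\end{equation}

Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals one on $B(0,1/2)$ and is supported in $B(0,1)$. Let $\chi_i(x)=\chi((x-X_i)/b)$, and define
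\[
u_i^0=b^4q_i^{-2}1_{D_i},\qquad u_i=\chi_i^4u_i^0,\qquad u=\sum_{i\in I}u_i,\qquad\Lambda=\log(1+u).
\]
The support of $\chi_i$ lies in $Q_i^5$, and $1_{D_i}$ is locally constant on $\Omega\cap Q_i^5$. So $u_i$ is smooth on $\Omega$, with bounded derivatives. On its support $q_i\le2b^2$, and therefore
\[
|\nabla^ju_i|\le C\chi_i^{4-j}u_i^0q_i^{-j/2}=Cu_i^{1-j/4}(u_i^0q_i^{-2})^{j/4},\qquad j=1,2.
\]
H\"older's inequality gives $|\nabla^2u|^2\le Cu\sum_iu_i^0q_i^{-2}$ and $|\nabla u|^4\le Cu^3\sum_iu_i^0q_i^{-2}$. Wherever $\chi_i<1$ we have $u_i^0\le16$, so $u_i^0\le16(1+u)$ everywhere. Consequently,
\[
|\nabla^2\Lambda|^2\le\frac{2|\nabla^2u|^2}{(1+u)^2}+\frac{2|\nabla u|^4}{(1+u)^4}\le C\sum_{i\in I}q_i^{-2}1_{D_i}.
\]
By \eqref{dyadic},
\[
\tau\En(\Lambda)+n\int_\Omega u\le C\,\#I .
\]

The function $\tilde g=g_0+\Lambda$ thus has $\En(\tilde g)\le2R+C/\lambda$ and $\int e^{\tilde g}\le C$, whatever the sample. Choose $h_0$ from Lemma~\ref{approx}(b), with $R'=2R+C/\lambda$ and $\eta=1/\{n(1+\lambda)\}$. Then $n\Lp(\hat g)\le n\Lp(\tilde g)+C$. Since $\Lambda\ge0$, $f_0\le M$ and $\En(\tilde g)\le2\En(g_0)+2\En(\Lambda)$,
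\begin{equation}\label{gain}
n\{\Lp(\hat g)-\Lp(g_0)\}\le-\sum_{i\in I}\Lambda(X_i)+\tau\En(g_0)+C(1+\#I).
\end{equation}

\emph{Step 2: the estimator gains little more than the competitor.}
For $i\in I$, apply Lemma~\ref{cell}(b) to the closure $K_i$ of $D_i\cap B(X_i,t_i)$. We have
\[
\kappa_{K_i}\le16\tau,\qquad\gamma_{K_i}(X_i)\ge\gamma_{\bar D_i}(X_i),\qquad n\int_{D_i}e^{\hat g}\le C(1+\Gamma_{D_i}).
\]
The choice of $t_i$ also gives $1/(n|K_i|)=b^4/t_i^4=u_i(X_i)\le e^{\Lambda(X_i)}$. Therefore
\[
e^{\hat g(X_i)-\Lambda(X_i)}\le C\gamma_{\bar D_i}(X_i)^{-2}(1+\Gamma_{D_i})^3 .
\]

Let $K$ be a thin cell with patch $(Q,D)$, containing $k$ observations. Since $\log(1+y)\le\sqrt y$, we have $3k\log(1+\Gamma_D)\le\Gamma_D/200+Ck^2$. Hence
\begin{equation}\label{thin}
2\ell_K(v)-\sum_{X_i\in K}\Lambda(X_i)\le\Gamma_D/200+\xi_K,
\end{equation}
where
\[
\xi_K=2\mu_K+Ck^2+\sum_{X_i\in K}\Big\{2\log\frac1{\gamma_{\bar D}(X_i)}+\log\frac M{f_0(X_i)}\Big\}.
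\]
We have $\mu_K\le Mn|D|\le M$ and $\E k^2\le\mu_K+\mu_K^2$. Moreover, $f_0\log(M/f_0)\le M$, and $\int_D\log(1/\gamma_{\bar D})\le C|D|$ by Lemma~\ref{cell}(b). Thus $\E\xi_K\le Cn|D|$. Similarly, $\E\#I\le M\sum_{\text{thin}}n|D|$.

\emph{Step 3: conclusion.}
The sum of $\Gamma_D$ over all patches is at most $25\Gamma$. Inserting \eqref{thick}, \eqref{gain} and \eqref{thin} into \eqref{basic} gives
\[
\tfrac14\Gamma\le3\tau\En(g_0)+C\{Z+Z'+V+n\Psi_n(b)+\#I\}+\sum_{\text{thin}}\xi_K .
\]
Taking expectations and using \eqref{count} proves the risk bound.

For the last assertion, note that $\Psi_n\ge1/(1+n)$. Any $b'$ that comes sufficiently close to attaining the infimum in \eqref{rate} therefore has $Rb'^4\le\varepsilon_n^2$. Since $\Psi_n$ is nonincreasing, $\Psi_n(\lambda^{1/4})\le\varepsilon_n^2$ for $\lambda=\varepsilon_n^2/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(ii) and (iii)]
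We use Assouad's method (see Tsybakov, 2009, Chapter~2). Suppose that finitely many functions $\phi_j$ are carried by disjoint sets and satisfy
\[
\int\phi_j=0,\qquad\|\phi_j\|_\infty\le1/2,\qquad\|\phi_j\|_2^2\le1/n.
\]
Let $f_\omega=1+\sum_j\omega_j\phi_j$, with $\omega_j=\pm1$. Changing $\omega_j$ moves $f_\omega$ by a squared Hellinger distance between $\|\phi_j\|_2^2$ and $1.1\|\phi_j\|_2^2$. The two laws of the sample then have Hellinger affinity at least $(1-0.55/n)^n\ge0.45$, so their overlap is at least $0.45^2/2$. Splitting the loss over the disjoint sets and averaging over $\omega$ gives, for every estimator,
\begin{equation}\label{assouad}
\max_\omega\E_\omega H^2(\tilde f,f_\omega)\ge c\sum_j\|\phi_j\|_2^2 .
\end{equation}

For (ii), fix $b>0$. Among the $25$ classes of grid squares modulo five, choose one whose clean patches contribute at least $\Sigma_{1/n}/25$ to $\Sigma_{1/n}$. The sets $D$ of these patches are disjoint.

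By Lemma~\ref{geom}(a), the closure of the convex set $D\cap Q^3$ contains a segment of length $b$. Let $e$ be its unit direction. Take a smooth $\chi_Q$ with values in $[0,1]$, equal to one on $Q^3$ and supported in $Q^5$, such that $|\nabla^j\chi_Q|\le Cb^{-j}$ for $j\le2$. Define
\[
\psi_D(x)=1_D(x)\chi_Q(x)\,\frac{e\cdot x-a}{8b},
\]
where the number $a$ makes $\int\psi_D=0$. Then $\psi_D$ is smooth on $\Omega$, $|\psi_D|\le1$, and $|\nabla^j\psi_D|\le Cb^{-j}$ for $j\le2$. By John's theorem, the variance of a linear function under the uniform law on a cell is at least an absolute multiple of its squared range. Hence $\|\psi_D\|_2^2\ge c|D\cap Q^3|\ge c|D|/9$.

For $0<\theta\le1$, put $\phi_D=\frac12\{\theta/(1+n|D|)\}^{1/2}\psi_D$. Let $S=\sum|D|/(1+n|D|)$, summed over the chosen patches. Then
\[
\sum_D\|\phi_D\|_2^2\ge c\theta S,\qquad\En(\log f_\omega)\le Cb^{-4}\theta S,\qquad f_\omega\le3/2 .
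\]
Choose the largest $\theta\le1$ for which the energy bound is at most $R$. By \eqref{assouad}, the minimax risk is at least $c\{Rb^4\wedge(\Sigma_{1/n}/n)\}$.

Now choose $b$ so that $Rb^4=\varepsilon_n^2/2$. Then $\Psi_n(b)\ge\varepsilon_n^2/2$, and Lemma~\ref{geom}(c) gives $\Sigma_{1/n}/n\ge\varepsilon_n^2/4-50V/n$. Since the risk is nonnegative, (ii) follows after decreasing $c$.

For (iii), let $s=(10n)^{-1/2}$. Place $2k$ square rooms of side $s$ in a horizontal row. Join neighboring rooms by centered corridors of length $s$ and width $\eta<s$, and add one such corridor at each end. This set has area at most $1/2$. Attach a centered square to the last corridor to make the total area one. There are $8k+2$ reflex vertices.

The geodesic diameter is less than some $L$ that does not depend on $\eta$. With $R=1/(nL^4)$, the choice $b=L$ gives $\varepsilon_n^2\le2/n$.

Let $\psi_1,\dots,\psi_{2k}$ be translates of one smooth $[0,1]$-valued function of the horizontal coordinate. Choose it so that $\psi_i$ equals one on room $i$ and vanishes beyond the midpoints of the adjacent corridors. The functions $\phi_j=(\psi_{2j-1}-\psi_{2j})/2$ have integral zero and satisfy $s^2/2\le\|\phi_j\|_2^2\le s^2$. Their derivatives vanish outside the corridors, so $\En(\log f_\omega)=O(\eta)$. This is at most $R$ for small $\eta$. Now \eqref{assouad} gives the lower bound $ck/n$.
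\end{proof}

\subsection{Proof of Corollary \ref{c1}}

We localize by convexity, as in Huang and Su (2021). Constants may now depend on $\Omega$, $g_0$, $\beta$ and $m$. Lemma~\ref{approx}(a), followed by normalization, gives $g^*\in\Sp$ with
\[
\int e^{g^*}=1,\qquad\|g^*-g_0\|_\infty\le C|\triangle|^{m+1},\qquad\En(g^*)\le C.
\]
Hence $f^*\le M$ for a fixed $M$, and $\KL(f_0,f^*)\le C|\triangle|^{2m+2}$. Let
\[
\mathcal G=\{g\in\Sp:\Lp(g)\le\Lp(g^*),\ \|g-g^*\|_\infty\le1\}.
\]

If $b_n=\lambda^{1/4}$, then \eqref{pathB}, \eqref{weyl} and \eqref{change} give $\sup_{\mathcal G}\Gamma=O_p(n\delta_n^2)$.

If $b_n=|\triangle|$, the inverse inequality for polynomials gives $\rho_T(g^*)+\rho_T(v)\le C$ for all $T$ and all $g\in\mathcal G$. There are at most $Cb_n^{-2}$ triangles, so \eqref{mixA} gives $2\ell(v)\le\Hc/2+C(Z+b_n^{-2})$. By \eqref{basic} and \eqref{change}, again $\sup_{\mathcal G}\Gamma=O_p(n\delta_n^2)$.

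On $\mathcal G$ we have $\|g-g^*\|_2^2\le C\Hc/n$. Also, every $s\in\Sp$ satisfies
\[
\|s\|_\infty^2\le Cb_n^{-2}\{\|s\|_2^2+\lambda\En(s)\}.
\]
For $b_n=|\triangle|$ this is the inverse inequality. For $b_n=\lambda^{1/4}$, it follows from Lemma~\ref{cell}(a), applied on a uniform refinement of a fixed triangulation into triangles of diameter of order $b_n$.

Thus $\sup_{\mathcal G}\|g-g^*\|_\infty=O_p(\delta_n/b_n)$, and
\[
\delta_n^2/b_n^2\le b_n^{2m}+b_n^2+(nb_n^4)^{-1}\to0.
\]
With probability tending to one, no element of $\mathcal G$ has $\|g-g^*\|_\infty=1$. On that event, the convex set $\{g\in\Sp:\Lp(g)\le\Lp(g^*)\}$ equals $\mathcal G$ and is compact. The minimizer $\hat g$ therefore exists and lies in $\mathcal G$. Adding the bound on $g^*-g_0$ proves both conclusions. \qed

\end{document}
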